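\documentclass[11pt, onecolumn]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\DeclareMathOperator{\EX}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fl}{\mathfrak{l}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fb}{\mathfrak{b}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\DeclareMathOperator{\sn}{sn}
\DeclareMathOperator{\cn}{cn}
\DeclareMathOperator{\dn}{dn}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Surface Fitting from Finitely Many Averages: Theta Surfaces and a Sharp Critical Level of Gaussian Noise}
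\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Noise-compensated fitting methods such as RAIN-FIT reduce a point cloud to a fixed number of feature averages. This paper determines which surfaces admit any reduction of this kind. Points are drawn, with an unknown density bounded from below, from an unknown small translate of a real-analytic, non-cylindrical hypersurface patch, and isotropic Gaussian noise of level $\sigma$ is added. The features may be any measurable functions of finite variance. We compute a critical level $\sigma_*$ such that finitely many averages recover the position at the parametric rate when $\sigma<\sigma_*$, and cannot identify it when $\sigma>\sigma_*$. The critical level is zero unless the patch lies in the zero set of a theta function of a commutative algebraic group. In that case $\sigma_*^2=1/(\pi\|H\|)$, where $H$ is a Hermitian form attached to the patch. It is infinite exactly for zero sets of exponential polynomials, which is the class treated by RAIN-FIT. If one set of features must also serve for all nearby orientations, or all nearby scales, the patch has to be algebraic.
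\end{abstract}

\section{Introduction}\label{sec:intro}
A convenient way to fit a surface to a very large point cloud is to evaluate some features at each point, average them, and discard the points. The cost is linear in the sample size, the number of stored quantities is fixed, and separate scans can be merged. Algebraic fits, compressive learning \cite{gribonval} and mean-pooling neural encoders \cite{zaheer} all have this form. Since a scanner rarely controls how densely it samples each part of an object, the averages must reveal the surface whatever the sampling density is. We ask for which surfaces, and at which noise levels, this is possible.

\subsection{Related Works}
Adjusted least squares removes the bias that Gaussian noise causes in polynomial moments. It fits quadrics \cite{kukush} and general algebraic hypersurfaces \cite{usevich} consistently, and parametric rates are available for algebraic sets \cite{gonzalez}. Trigonometric features are studied in \cite{zou}. Sleem, Kiani and Lagoa \cite{rainfit} place polynomial, trigonometric and exponential features in one scheme, RAIN-FIT. Their main hypothesis is that a feature evaluated at $x+\epsilon$ separates into features of $x$ and features of $\epsilon$. For continuous features this leads to the exponential polynomials \cite{engert}. They offer the hypothesis as a sufficient condition, and they suggest approximation as a way to reach other analytic features.

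These works fix the features in advance. The closest converse that we know is due to Chernov, Lesort and Sim\'anyi \cite{chernov}. They show that the gradient-weighted fitting criterion reduces to finitely many sums of elementary functions for circles but not for other conics. Their result concerns one criterion and assumes a polynomial curve. Sheehan, Gonon and Davies \cite{sheehan} study sketches with an unknown sampling law, assuming that an identifying statistic is given. The question of when such a statistic exists resembles the one answered by the Darmois--Koopman--Pitman theorem \cite{koopman}, with identification in place of sufficiency.

Our proofs draw on two classical subjects. The first is the correspondence between unbiased Gaussian noise compensation and entire functions \cite{stefanski,bargmann}, whose zero sets have a critical density \cite{seip}. The second is the principle of Weierstrass that functions with an addition theorem are abelian functions or their degenerations \cite{abe}; see \cite{barsotti,bonk} for characterizations of theta functions by addition formulas. There the formula is assumed. Here we have only a linear relation that holds along the translates of one hypersurface, and the addition theorem has to be derived from it. We then use results of Weil \cite{weil} and Ax \cite{ax}.

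\subsection{Key Contributions}
We study a deliberately easy task, so that the impossibility results extend to harder ones. The shape of a real-analytic, non-cylindrical patch $V$ is known, and only a small translation is to be found. The sampling density is unknown and bounded below. Under isotropic Gaussian noise, and for arbitrary features of finite variance, we prove the following.

Finitely many averages can locate $V$ only if $V$ is a \emph{theta surface}, that is, only if it comes from a divisor on a commutative algebraic group. A theta surface carries a Hermitian form $H_V$, and
\begin{equation}\label{eq:critical}
\sigma_*(V)=\big(\pi\|H_V\|\big)^{-1/2}
\end{equation}
is a sharp threshold. Below it, averages of $L$ points give the position with error $O(L^{-1/2})$ (Theorem~\ref{thm:direct}). Above it, no finite set of averages identifies the position (Theorem~\ref{thm:main}).

This has two consequences for the hypothesis of \cite{rainfit}. At a fixed known noise level the hypothesis is not necessary, since surfaces defined by elliptic and abelian functions can also be fitted when the noise is small enough. On the other hand, its exponential-polynomial surfaces are exactly those that can be fitted at every noise level. They are also the only ones that can be fitted when the level is unknown, provided the features have finite variance at all levels (Corollary~\ref{cor:unknown}).

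Finally, one set of averages serves for all nearby orientations or scales of $V$ if and only if $V$ is algebraic (Theorem~\ref{thm:pose}). The necessity part holds for any noise, including none, whenever the expected features are real-analytic.

\textbf{Notation:} We write $x\cdot y=\sum_i x_iy_i$ also for complex vectors, $|x|$ for the Euclidean norm, and $\tau_uf=f(\,\cdot+u)$. Hermitian forms are linear in the first argument, $H(\xi)$ stands for $H(\xi,\xi)$, and $\|H\|=\max_{|\xi|=1}|H(\xi)|$. An exponential polynomial is a finite sum $\sum_jp_j(x)\exp(\lambda_j\cdot x)$ with polynomials $p_j$ and $\lambda_j\in\C^n$. A patch is \emph{exponential-polynomial} or \emph{algebraic} if a nonzero exponential polynomial or polynomial, respectively, vanishes on it. The rational functions on a variety $Z$ form the field $\C(Z)$, and $Z_{\rm reg}$ is its smooth locus. The constant $C$ may change between occurrences.

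\section{Surface Learning from Feature Averages}\label{sec:model}

\begin{assumption}\label{as:patch}
The patch $V\subset\R^n$, $n\ge2$, is the image of a closed ball in $\R^{n-1}$ under a real-analytic embedding of a neighborhood of that ball. It is non-cylindrical: no nonzero constant vector is tangent to $V$ everywhere.
\end{assumption}

In particular, $V$ has two different tangent hyperplanes, so $V-V=\{v-v':v,v'\in V\}$ has nonempty interior.

\begin{assumption}\label{as:data}
The data $y_1,\dots,y_L$ are independent copies of $Y=e+v+\epsilon$, where $e\in\R^n$ is the unknown position. The point $v\in V$ has an unknown density $p\ge\kappa$ with respect to normalized surface measure $\mu_0$, for a fixed $\kappa\in(0,1)$. The noise $\epsilon$ is independent of $v$. It is $\mathcal N(0,\sigma^2I)$ with $\sigma>0$ unless stated otherwise.
\end{assumption}

Both assumptions are in force throughout. A \emph{summary} is a Borel map $\Phi:\R^n\to\R^K$, with $K$ finite, such that $\Phi(Y)$ has finite variance. Only $\bar\Phi=\frac1L\sum_i\Phi(y_i)$ is retained. We say that $\Phi$ \emph{locates} $V$ if, for $e$ in some neighborhood of $0$, the mean $\EX\Phi(Y)$ determines $e$ without knowledge of $p$. The summary may depend on $V$, $\kappa$ and the noise law.

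\begin{problem}\label{prob}
Find all pairs $(V,\sigma)$ for which some summary locates $V$.
\end{problem}

\begin{remark}
If two laws with different positions have the same mean summary, then any continuous function of $\bar\Phi$ has the same limit under both. Other decoding rules do not help if $\bar\Phi$ is stored with an independent Gaussian error of size $cL^{-1/2}$, however small $c>0$ is. In that case the two rescaled laws converge in total variation to nondegenerate Gaussians, so no test separates them consistently.
\end{remark}

\subsection{Constraints Imposed by the Unknown Density}
The \emph{expected features} are $\psi(x)=\EX\Phi(x+\epsilon)$. Let $S_\Phi$ be the span of $1,\psi_1,\dots,\psi_K$. We say that a finite-dimensional space $S$ of real-analytic functions on $\R^n$ \emph{covers} $V$ if, for every $e\in\R^n$, some nonzero member of $S$ vanishes on $V+e$. For a basis $s_1,\dots,s_m$ of $S$, this means that
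\begin{equation}\label{eq:det}
\det\big[s_i(v_j+e)\big]_{i,j=1}^m=0\qquad\text{for all }v_1,\dots,v_m\in V,\ e\in\R^n.
\end{equation}

\begin{lemma}\label{lem:cover}
Let the noise be arbitrary. If $\psi$ is real-analytic on $\R^n$ and $\Phi$ locates $V$, then $S_\Phi$ covers $V$.
\end{lemma}
\begin{proof}
Let the components of $s$, together with $1$, form a basis of $S_\Phi$. Let $\bar s(e)$ and $\Sigma(e)$ be the mean and covariance of $s(v+e)$ under $\mu_0$. Suppose that $e$ is near $0$ and that no nonzero member of $S_\Phi$ vanishes on $V+e$. Then $\Sigma(e)$ is invertible, and so is $\Sigma(e')$ for $e'$ near $e$. Define
\[
p(v)=1+\big(\bar s(e)-\bar s(e')\big)^{\top}\Sigma(e')^{-1}\big(s(v+e')-\bar s(e')\big).
\]
This function integrates to one and tends to $1$ uniformly as $e'\to e$, so it is an admissible density for $e'$ close to $e$. The pairs $(e',p)$ and $(e,1)$ give the same mean to $s$, and hence to $\Phi(Y)$, which is a contradiction. Thus \eqref{eq:det} holds for small $e$. By analyticity it holds for all $e$.
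\end{proof}

\subsection{Constraints Imposed by Gaussian Noise}
The next lemma is a form of the classical correspondence in \cite{bargmann,stefanski}.

\begin{lemma}\label{lem:gauss}
(a) The expected features of a summary determine it almost everywhere, and they extend to entire functions with
\begin{equation}\label{eq:fock}
\log|\psi(z)|\le\frac{|z|^2}{2\sigma^2}+C(1+|z|),\qquad z\in\C^n.
\end{equation}
(b) Let $u$ be entire and real on $\R^n$, with
\begin{equation}\label{eq:subfock}
|u(z)|\le C\exp(\beta|z|^2)\quad\text{for some }\beta<1/(2\sigma^2).
\end{equation}
Then $u(x)=\EX\Phi_u(x+\epsilon)$ for a real function $\Phi_u$ such that $\EX\Phi_u(x+\epsilon)^2$ is locally bounded in $x$.
\end{lemma}
\begin{proof}
(a) By Fubini's theorem, $\EX|\Phi(x_0+\epsilon)|^2<\infty$ for some $x_0$. We have
\[
\psi(x_0+z)=\EX\Big[\Phi(x_0+\epsilon)\exp\Big(\frac{z\cdot\epsilon}{\sigma^2}-\frac{z\cdot z}{2\sigma^2}\Big)\Big].
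\]
The exponential factor has $L^2$ norm $\exp(|z|^2/2\sigma^2)$, and these factors span a dense subspace of $L^2$. Both claims follow.

(b) Put $\Phi_u(y)=(2\pi\sigma^2)^{-n/2}\int_{\R^n}u(y+it)\exp(-t\cdot t/2\sigma^2)\,dt$, which is real. With $\epsilon'$ an independent copy of $\epsilon$, the mean value property gives $\EX\Phi_u(x+\epsilon)=\EX u(x+\epsilon+i\epsilon')=u(x)$. Shifting the contour from $t$ to $t+iy/2$ gives
\[
|\Phi_u(y)|^2\le C\exp\Big(\Big(\frac\beta2+\frac1{4\sigma^2}\Big)|y|^2\Big).
\]
The coefficient of $|y|^2$ is less than $1/(2\sigma^2)$, which proves the second-moment bound.
\end{proof}

We are thus led to find all patches covered by a finite-dimensional space, and the least growth that such a space can have.

\section{Theta Surfaces}\label{sec:theta}

\subsection{Motivation}
A translation-invariant space covers the zero set of each of its nonzero members. This is the mechanism behind \cite{rainfit}, but covering does not require invariance.

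\begin{example}\label{ex:sn}
Let $V$ be an arc of $x_2=\sn x_1$, where $\sn$ is the Jacobi function of modulus $k\in(0,1)$. By the addition formula for $\sn$, the curve $V+e$ satisfies
\[
(x_2-e_2)(1-k^2\sn^2e_1\sn^2x_1)=\sn x_1\cn e_1\dn e_1-\sn e_1\cn x_1\dn x_1 .
\]
Hence $V$ is covered by the span of $1$, $x_2$, $\sn^2x_1$, $x_2\sn^2x_1$, $\sn x_1$ and $\cn x_1\dn x_1$. This span is not translation-invariant.
\end{example}

\subsection{Conditions on the Surface}
\begin{definition}
A presentation of $V$ is a connected commutative complex algebraic group $G$, together with a holomorphic homomorphism $\rho:\C^n\to G$ with Zariski-dense image, such that the Zariski closure $W$ of $\rho(V)$ is not all of $G$. We call $V$ a theta surface if it has a presentation.
\end{definition}

The groups $\C^a$ give algebraic patches, and the groups $\C^a\times(\C^*)^b$ give exponential-polynomial ones. Example~\ref{ex:sn} uses the product of an elliptic curve with $\C$.

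We write $G=\fg/\Lambda$ additively, where $\fg$ is the Lie algebra, and $\rho=\exp\circ\dot\rho$ with $\dot\rho$ linear. By the identity theorem, $W$ is irreducible and the image of any open piece of $V$ is Zariski dense in $W$. Likewise, the image of any nonempty open subset of $\R^n$ is Zariski dense in $G$. The \emph{join} of two presentations is the Zariski closure $G^*$ of the image of $(\rho,\rho')$ in $G\times G'$. It is again a presentation, and it projects onto both groups.

We use the following published results.
\begin{itemize}
\item[(F1)] \cite{rosenlicht} The group $G$ has a largest connected linear subgroup $G_{\rm lin}\cong\C^a\times(\C^*)^b$, and $\cA=G/G_{\rm lin}$ is an abelian variety. Over a dense Zariski-open $U\subset\cA$, the bundle $G\to\cA$ is equivariantly isomorphic to $U\times G_{\rm lin}$. We denote the Lie algebra of $G_{\rm lin}$ by $\fl$.
\item[(F2)] \cite[Chs.~2--3]{bl} On the universal cover of an abelian variety, every divisor of the variety is cut out by a meromorphic function that satisfies, for all periods $\lambda$,
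\begin{equation}\label{eq:auto}
\vartheta(\xi+\lambda)=\chi(\lambda)\exp\big(\pi H(\xi,\lambda)+\tfrac\pi2H(\lambda)\big)\vartheta(\xi).
\end{equation}
Here $H$ is Hermitian, $\operatorname{Im}H$ is integral on periods, $|\chi|=1$, and $\chi(\lambda+\lambda')=\chi(\lambda)\chi(\lambda')(-1)^{\operatorname{Im}H(\lambda,\lambda')}$. Such a pair $(H,\chi)$ is called a \emph{type}. The radical of $H$ is the Lie algebra of an abelian subvariety. Types with $H$ positive definite exist, and each has a nonzero entire solution of \eqref{eq:auto}.
\item[(F3)] \cite{weil} Let an irreducible complex variety carry a generically associative rational law $z*z'$, such that $(z,z')\mapsto(z,z*z')$ and $(z,z')\mapsto(z*z',z')$ are birational. Then it is birational to a connected algebraic group, compatibly with the laws.
\item[(F4)] \cite[Ch.~2]{kollar} Under a dominant morphism of smooth irreducible complex varieties, the image of the fundamental group has finite index.
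\item[(F5)] \cite{engert} A continuous function on $\R^n$ is an exponential polynomial if and only if its translates span a finite-dimensional space.
\end{itemize}

The next lemma is a case of a theorem of Ax \cite{ax}. We include the short argument.

\begin{lemma}\label{lem:ax}
In every presentation, $W$ has codimension one in $G$.
\end{lemma}
\begin{proof}
Identify all tangent spaces of $G$ with $\fg$. Put $\fa=\dot\rho(\C^n)$ and $\fb(w)=T_wW+\fa$. Let $W^\circ\subset W_{\rm reg}$ be the Zariski-open set where $\dim\fb(w)$ is largest. Choose $v\in V$ with $w_0=\rho(v)\in W^\circ$. Since $T_{w_0}W$ contains $\dot\rho(T_vV)$, we have $\dim\fb(w_0)\le\dim W+1$.

Near $w_0$, the map $w\mapsto\log w\bmod\fa$ from $W^\circ$ to $\fg/\fa$ has constant rank. Its image is locally a submanifold, with tangent space $\fb(w)/\fa$ at the image of $w$. The map is constant on the image of a piece of $V$ around $v$, so $\fb(w)$ is constant there. That image is Zariski dense, so $\fb(w)=\fb(w_0)$ throughout $W^\circ$.

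Because $V-V$ has interior points, the difference map $W\times W\to G$ is dominant. Its differential is therefore generically onto, which gives $\fg=T_wW+T_{w'}W\subset\fb(w_0)$. Hence $\dim G\le\dim W+1$.
\end{proof}

\subsection{Theta Functions and the Critical Level}
A \emph{theta function} on $G$ is a nonzero entire function $\vartheta$ on $\fg$ with two properties. It satisfies \eqref{eq:auto} for $\lambda\in\Lambda$, with a type pulled back from $\cA$, and its translates by $\fl$ span a finite-dimensional space. Let $\cE(\vartheta)$ be the space of entire functions of the same type that are annihilated by every finite combination $\sum c_j\tau_{l_j}$, $l_j\in\fl$, that annihilates $\vartheta$.

\begin{lemma}\label{lem:theta}
(a) Every irreducible divisor $W\subset G$ is cut out, with multiplicity one, by a theta function.

(b) For a theta function $\vartheta$, the space $\cE(\vartheta)$ is finite-dimensional, and each of its members satisfies $\log|f(\xi)|\le\frac\pi2H(\xi)+C(1+|\xi|)$.

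(c) For every ball $\mathbb B\subset\fg$,
\begin{equation}\label{eq:lower}
\frac1{\operatorname{vol}\mathbb B}\int_{\mathbb B}\log|\vartheta(\xi-\eta)|\,d\eta\ \ge\ \frac\pi2H(\xi)-C(1+|\xi|).
\end{equation}

(d) The form $H$ is positive semidefinite and depends only on the divisor of $\vartheta$.
\end{lemma}
\begin{proof}
(a) By (F1), the coordinate ring of the generic fiber of $G\to\cA$ is $\C(\cA)[T_1,\dots,T_a,X_1^{\pm1},\dots,X_b^{\pm1}]$, a unique factorization domain. Let $F$ be an equation for $W$ in this ring, with $F=1$ if $W$ misses the generic fiber. The fibers are smooth and irreducible, so $W-\operatorname{div}F$ is the pullback of a divisor $D$ on $\cA$. Multiply $F\circ\exp$ by the function that (F2) attaches to $D$. The product has divisor $\exp^{-1}W$ and satisfies \eqref{eq:auto}. Translation by $\fl$ only shifts the $T_i$ and rescales the $X_i$, so these translates span a finite-dimensional space.

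(b) Let $E$ be the span of the $\fl$-translates of $\vartheta$. It is a continuous finite-dimensional representation of a vector group, so $\|\tau_l\|\le C\exp(C|l|)$ on $E$. Choose a basis $\tau_{l_j}\vartheta$ of $E$. Then $\tau_l\vartheta=\sum_jc_j(l)\tau_{l_j}\vartheta$ with $|c_j(l)|\le C\exp(C|l|)$, and the same identity holds for every $f\in\cE(\vartheta)$.

Put $|f|_H(\xi)=|f(\xi)|\exp(-\frac\pi2H(\xi))$, which is $\Lambda$-periodic by \eqref{eq:auto}. Since $\Lambda$ projects onto a full lattice in $\fg/\fl$, every $\xi$ can be written as
\begin{equation}\label{eq:decomp}
\xi=q+l+\lambda,\qquad q\in Q,\quad l\in\fl,\quad\lambda\in\Lambda,\quad|l|\le C(1+|\xi|),
\end{equation}
with $Q$ a fixed compact set. With $Q'=\bigcup_j(Q+l_j)$, it follows that
\[
|f|_H(\xi)=|\tau_lf|_H(q)\le C\exp(C|\xi|)\max_{Q'}|f|,
\]
where $C$ does not depend on $f$. This is the growth bound. It also shows, by Montel's theorem, that the unit ball of the norm $\max_{Q'}|f|$ on $\cE(\vartheta)$ is compact. Hence $\cE(\vartheta)$ is finite-dimensional.

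(c) By \eqref{eq:decomp}, $|\vartheta|_H(\xi-\eta)=|\tau_l\vartheta|_H(q-\eta)$. The bound on $\|\tau_{-l}\|$ shows that $\tau_l\vartheta$ has norm at least $\exp(-C(1+|\xi|))$ in $E$. The functions $\eta\mapsto f(q-\eta)$, with $q\in Q$ and $f$ in the unit sphere of $E$, form a compact family of entire functions that does not contain $0$. On such a family the integral of the logarithm of the modulus over $\mathbb B$ is bounded below \cite[Thm.~4.1.9]{hormander}. Since $H(\xi-\eta)=H(\xi)+O(1+|\xi|)$ on $\mathbb B$, we obtain \eqref{eq:lower}.

(d) If $H(\xi)<0$, then by (b) $\vartheta$ tends to zero along every complex line parallel to $\xi$. Liouville's theorem would give $\vartheta=0$. Next, if $\vartheta$ and $\vartheta'$ have the same divisor, then $\log|\vartheta/\vartheta'|$ is pluriharmonic and equals its ball averages. By (b) and (c) it is $\frac\pi2(H-H')(\xi)+O(1+|\xi|)$. Its means over concentric circles in a complex line are constant, so $H=H'$.
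\end{proof}

A presentation can describe several translated copies of the surface at once, which inflates $H$. To exclude this, we call a presentation \emph{primitive} if $\pi_1(W_{\rm reg})\to\pi_1(G)=\Lambda$ is onto.

\begin{lemma}\label{lem:primitive}
Let $V$ be a theta surface.

(a) It has a primitive presentation. If $H$ is the form of its divisor $W$, then $H_V=H\circ\dot\rho$ does not depend on the choice of primitive presentation. The join of a primitive presentation with any presentation yields the same form $H_V$.

(b) We have $H_V=0$ if and only if $V$ is exponential-polynomial.
\end{lemma}
\begin{proof}
(a) Start with any presentation. By (F4), applied to the difference map $W_{\rm reg}\times W_{\rm reg}\to G$, the image $\Lambda'$ of $\pi_1(W_{\rm reg})$ has finite index in $\Lambda$. Thus $G'=\fg/\Lambda'$ is an algebraic group isogenous to $G$, and $\rho$ lifts to a presentation in $G'$. The preimage of $W_{\rm reg}$ is a disjoint union of copies of $W_{\rm reg}$. The new divisor is the closure of one copy, so the new presentation is primitive.

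Now let $G$ be primitive, and let $P:G^*\to G$ be the projection from a join. This is a fiber bundle with connected total space. Hence $\pi_1(G)$, and therefore $\pi_1(W_{\rm reg})$, acts transitively on the components of a fiber. So $P^{-1}(W_{\rm reg})$ is connected and $P^{-1}(W)$ is irreducible. By Lemma~\ref{lem:ax} it equals the divisor $W^*$ of the join. A theta function for $W$ thus pulls back to one for $W^*$, and both give the same form on $\C^n$. Applying this to the join of two primitive presentations, and using Lemma~\ref{lem:theta}(d), proves the independence.

(b) If $\sum p_j(x)\exp(\lambda_j\cdot x)$ is nonzero and vanishes on $V$, then $x\mapsto(x,\exp(\lambda_1\cdot x),\dots)$ gives a presentation with $G$ linear. Its primitive cover is also linear, so $H_V=0$.

Conversely, let $H_V=0$. Since $H$ is semidefinite, $\dot\rho(\C^n)$ lies in its radical. By (F2) and the density of $\rho$, we get $H=0$. Then $\cE(\vartheta)$ is invariant under all translations, and it is finite-dimensional. By (F5), $\vartheta\circ\dot\rho$ is an exponential polynomial. It is nonzero and vanishes on $V$.
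\end{proof}

\begin{definition}
The critical level of a theta surface is $\sigma_*(V)=(\pi\|H_V\|)^{-1/2}\in(0,\infty]$. For every other patch, $\sigma_*(V)=0$.
\end{definition}

\section{Noise Compensation Below the Critical Level}\label{sec:direct}
The classical identities for $\vartheta(\xi-\eta)\vartheta(\xi+\eta)$ suggest a covering space whose form is $2H$. Products of features, as in RAIN-FIT, would double the form again. The next two lemmas avoid both losses.

\begin{lemma}\label{lem:small}
If $\sigma<\sigma_*(V)$, then $V$ is covered by a space of entire functions that are real on $\R^n$ and satisfy \eqref{eq:subfock}.
\end{lemma}
\begin{proof}
Take a primitive presentation and a theta function $\vartheta$ for $W$, of type $(H,\chi)$. Take a positive definite type $(H_0,\chi_0)$ on $\cA$ and a positive integer $N$. Then $H_1=H_0/N^2$ and $\chi_1(N\lambda)=\chi_0(\lambda)$ form a type for the abelian quotient $\cA_N$ of $\fg/N\Lambda$. If $\cA$ is trivial, take $H_1=0$ and $\theta_\eta=1$ below.

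For $\eta\in\fg$, substitution in \eqref{eq:auto} shows that $\exp(\pi H(\xi,\eta))\vartheta(\xi-\eta)$ has type $(H,\chi\alpha_\eta)$, where $\alpha_\eta(\lambda)=\exp(2\pi i\operatorname{Im}H(\lambda,\eta))$. By (F2) there is a nonzero entire function $\theta_\eta$ on $\fg/\fl$ of type $(H_1,\chi_1/\alpha_\eta)$ for $\cA_N$. Set
\[
f_\eta(\xi)=\exp(\pi H(\xi,\eta))\,\vartheta(\xi-\eta)\,\theta_\eta(\xi).
\]
For the periods $N\Lambda$, every $f_\eta$ has the same type $(H+H_1,\chi\chi_1)$. The first and third factors are $\fl$-invariant, so the $\fl$-translates of $f_\eta$ satisfy exactly the linear relations that those of $\vartheta$ do. Hence all the $f_\eta$ lie in the finite-dimensional space $\cE(f_0)$ of the group $\fg/N\Lambda$.

For $\eta=\dot\rho e$, the function $f_\eta\circ\dot\rho$ vanishes on $V+e$. It is not identically zero, because the image of $\C^n$ is Zariski dense in $\fg/N\Lambda$. So the real and imaginary parts on $\R^n$ of the members of $\cE(f_0)\circ\dot\rho$ span a space that covers $V$. Since $\frac\pi2\|H_V\|<1/(2\sigma^2)$, Lemma~\ref{lem:theta}(b) gives \eqref{eq:subfock} for their entire extensions once $N$ is large.
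\end{proof}

\begin{lemma}\label{lem:stable}
Let $S$ cover $V$. There is a finite vector $u$ of functions, each a polynomial times a translate of a derivative of a member of $S$, such that
\begin{equation}\label{eq:stable}
|e-e'|\le C\Big|\int u(v+e)\,p\,d\mu_0-\int u(v+e')\,p'\,d\mu_0\Big|
\end{equation}
for all $e,e'$ in a ball $\Omega$ around $0$ and all densities $p,p'\ge\kappa$.
\end{lemma}
\begin{proof}
On some open set of positions, the subspace of $S$ that vanishes on $V+e$ has constant dimension. On a smaller open set, Cramer's rule gives a nonzero member $f_e$ of this subspace that is analytic in $e$. Not all derivatives of $f_e$ vanish on $V+e$. Replace $f_e$ by a suitable partial derivative and translate. We may then assume that $f_e$ vanishes on $V+e$ for all small $e$, and that $\nabla f_0$ is not identically zero on $V$. The $f_e$ still lie in a fixed finite-dimensional space $S'$.

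The vector $\nabla f_0$ is normal to $V$ and is nonzero on a dense subset of $V$. By Assumption~\ref{as:patch} and compactness of the sphere, there is $c>0$ with $\int(w\cdot\nabla f_0)^2p'\,d\mu_0\ge c$ for all real unit vectors $w$ and all $p'\ge\kappa$. Choose a polynomial vector field $h$ so close to $\nabla f_0$ on $V$ that
\[
\int(w\cdot\nabla f_0)(w\cdot h)\,p'\,d\mu_0\ge c/2
\]
for all such $w$ and $p'$. Let $u$ list the products of a basis of $S'$ with the monomials of degree at most $\deg h$.

For $e\ne e'$, put $w=(e'-e)/|e'-e|$ and consider the function $x\mapsto f_e(x)\,w\cdot h(x-e')$. It is a combination of the components of $u$ with bounded coefficients, and it vanishes on $V+e$. Uniformly on $V$ as $e,e'\to0$,
\[
f_e(v+e')=|e'-e|\big(w\cdot\nabla f_0(v)+o(1)\big).
\]
So the mean of this function is at least $c|e-e'|/4$ under $(e',p')$ and is zero under $(e,p)$. This proves \eqref{eq:stable}.
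\end{proof}

\begin{algorithm}[t]
\caption{Locating a theta surface in one pass}\label{alg}
\begin{algorithmic}[1]
\State Offline: apply Lemma~\ref{lem:stable} to the space of Lemma~\ref{lem:small} to obtain $u$ and $\Omega$.
\State Offline: form $\Phi=\Phi_u$ componentwise as in Lemma~\ref{lem:gauss}(b).
\State Read the data once and compute $\bar\Phi$.
\State Choose $\hat e\in\Omega$ and a density $\hat p\ge\kappa$ that minimize $|\bar\Phi-\int u(v+\hat e)\hat p\,d\mu_0|$ to within $1/L$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:direct}
If $0<\sigma<\sigma_*(V)$, then the summary of Algorithm~\ref{alg} locates $V$, and $\EX|\hat e-e|^2\le C/L$ uniformly over $e\in\Omega$ and $p\ge\kappa$.
\end{theorem}
\begin{proof}
Condition \eqref{eq:subfock} is preserved by translation, differentiation and multiplication by polynomials. So Lemma~\ref{lem:gauss}(b) applies to $u$. It gives $\EX\Phi(Y)=\int u(v+e)p\,d\mu_0$, with uniformly bounded variance. By \eqref{eq:stable}, $\Phi$ locates $V$ and $|\hat e-e|\le C(2|\bar\Phi-\EX\Phi(Y)|+1/L)$.
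\end{proof}

\section{Converse Analysis}\label{sec:converse}
We now recover an algebraic group from an arbitrary covering space. Let $\cM$ be the fraction field of the ring of complex-valued real-analytic functions on $\R^n$. For a set $S\subset\cM$, let $\langle S\rangle$ be the field generated over $\C$ by its members and all their partial derivatives.

\begin{lemma}\label{lem:addition}
Let $\cK=\langle S\rangle$ with $S$ finite, and suppose that $\tau_u\cK=\cK$ for all $u\in\R^n$. Then $\cK=\C(G)\circ\rho$ for a connected commutative algebraic group $G$ and a holomorphic homomorphism $\rho:\C^n\to G$ with Zariski-dense image.
\end{lemma}
\begin{proof}
Let $E_j$ be the span of the monomials of degree at most $j$ in the derivatives of order at most $j$ of the members of $S$. Fix $f\in\cK$. Each $\tau_uf$ is a quotient of two members of some $E_j$, so one $j$ serves for a set of $u$ that is not null. Let $h_1,\dots,h_r$ be a basis of this $E_j$. List the functions $h_i(x)f(x+u)$ and $h_i(x)$ as $F_1(x,u),\dots,F_{2r}(x,u)$.

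For a non-null set of $u$, these are linearly dependent functions of $x$. By analyticity, $\det[F_i(x_k,u)]$ vanishes identically in $x_1,\dots,x_{2r},u$. Take a largest minor that does not vanish identically, fix its points $x_k$ generically, border it with one more function and a variable point $x$, and expand. This gives a nontrivial relation
\begin{equation}\label{eq:add}
f(x+u)\sum_ic_i(u)h_i(x)=\sum_ic_i'(u)h_i(x).
\end{equation}
The coefficients $c_i,c_i'$ are polynomials in the $\tau_{x_k}f$, so they belong to $\cK$. The $c_i$ are not all zero, since the $h_i$ are independent.

Apply \eqref{eq:add} to each $f\in S$ with a common $j$, solve for $f(x+u)$, and differentiate in $u$ at a generic $u_0$. This gives $\tau_{u_0}\partial^\alpha f\in\C(h_1,\dots,h_r)$ for every $\alpha$. Hence $\cK=\tau_{u_0}\cK$ is a finitely generated field. Write $\cK=\C(Z)\circ\zeta$, where $Z$ is an irreducible affine variety and $\zeta$ is a meromorphic map from $\R^n$ with Zariski-dense image.

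By \eqref{eq:add} there is a rational law on $Z$ with $\zeta(x)*\zeta(u)=\zeta(x+u)$. By density it is commutative and associative. Repeat the determinant argument with $\tau_{-u}f$ and the functions $h_i(x+u)f(x)$ and $h_i(x+u)$. It shows that $\zeta(x)$ is rational in $\zeta(x+u)$ and $\zeta(u)$. Thus (F3) applies, and we may replace $Z$ by a commutative group $G$. The formula $\zeta(x)=\zeta(x+u)-\zeta(u)$ extends $\zeta$ to an analytic homomorphism on all of $\R^n$. Such a homomorphism is the exponential of a linear map, so it extends to $\C^n$.
\end{proof}

\begin{theorem}\label{thm:structure}
Let $S$ cover $V$, and let the vector $s=(s_1,\dots,s_m)$ list a basis of $S$. Then $V$ has a presentation $(G,\rho)$ with the following properties.
\begin{itemize}
\item[(a)] The field $\cK(S):=\C(G)\circ\rho$ is contained in $\langle S\rangle$.
\item[(b)] If $W+g=W$, then $g=0$.
\item[(c)] If $s$ is entire, there is a nonzero $a\in\C(G)^m$ such that $a(g)\cdot s(z)=0$ whenever $z\in\C^n$, $a$ is regular at $g$, and $\rho(z)-g\in W$.
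\end{itemize}
\end{theorem}
\begin{proof}
\emph{Step 1: two mutually dual subspaces.} Define subspaces of $\cM^m$ by
\begin{align*}
A&=\{a:\ a\cdot\tau_vs=0\text{ for all }v\in V\},\\
B&=\{b:\ b\cdot\tau_{-v}a=0\text{ for all }v\in V,\ a\in A\}.
\end{align*}
By \eqref{eq:det}, $A\neq0$. Also $s\in B$, and therefore
\begin{equation}\label{eq:dual}
A=\{a:\ a\cdot\tau_vb=0\text{ for all }v\in V,\ b\in B\}.
\end{equation}
Let $\cK_A$ and $\cK_B$ be the fields generated by the entries of the reduced row echelon bases of $A$ and $B$, respectively, together with their derivatives. Denote the echelon basis of $B$ by $b_1,\dots,b_r$.

\emph{Step 2: translation invariance.} Parametrize $V$ as $v(t)$, and fix any $v_0=v(t_0)$. By the identity theorem, $a(x)\cdot b_i(x+v(t))$ vanishes identically if and only if all its $t$-derivatives at $t_0$ do. So \eqref{eq:dual} says that $A$ is the solution space of the linear equations
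\[
a\cdot\partial_t^\alpha\big[\tau_{v(t)}b_i\big]_{t=t_0}=0\qquad\text{for all }i,\alpha.
\]
By the chain rule, the coefficients are constant combinations of derivatives of $\tau_{v_0}b_i$. They lie in $\tau_{v_0}\cK_B$, and hence so do the entries of the echelon basis of $A$. Thus $\cK_A\subset\tau_{v_0}\cK_B$. The same argument applied to the definitions of $B$ and $A$ gives $\cK_B\subset\tau_{-v_0}\cK_A$ and $\cK_A\subset\tau_{v_0}\langle S\rangle$. Consequently
\begin{equation}\label{eq:key}
\cK_A=\tau_v\cK_B\qquad\text{for every }v\in V.
\end{equation}
The left side does not depend on $v$, so $\cK_A$ is invariant under translation by $V-V$. This set has interior points and thus generates $\R^n$. Hence $\cK_A=\cK_B\subset\langle S\rangle$, and this field is invariant under all translations. Lemma~\ref{lem:addition} identifies it with $\C(G)\circ\rho$, which gives (a).

\emph{Step 3: the divisor.} Regard the two echelon bases as rational maps on $G$, and let $a$ be one of the basis vectors of $A$. The set of $w\in G$ for which
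\begin{equation}\label{eq:onG}
a(g)\cdot b_i(g+w)=0\quad\text{identically in }g,\text{ for all }i,
\end{equation}
is Zariski closed and contains $\rho(V)$. It therefore contains the closure $W$ of $\rho(V)$. If $W$ were $G$, then $a(\rho(x))\cdot s(x+u)=0$ for generic $x$ and all $u$, because $s\in B$. This contradicts the independence of $s_1,\dots,s_m$. So $(G,\rho)$ is a presentation.

Suppose that $W+g_0=W$. Then $\tau_{g_0}a$ also satisfies \eqref{eq:onG} for all $w\in W$, so it lies in $A$ by \eqref{eq:dual}. By uniqueness of the reduced echelon basis, $\tau_{g_0}$ fixes every entry of that basis. It also fixes their derivatives, which are taken along invariant vector fields of $G$. These functions generate $\C(G)$, so $g_0=0$. This proves (b).

If $s$ is entire, then $s(z)=\sum_i\beta_i(z)b_i(\rho(z))$ on $\C^n$, where the $\beta_i$ are the pivot coordinates of $s$. So \eqref{eq:onG} gives (c) when all $b_i$ are regular at $\rho(z)$. Such $z$ are dense. The general case follows by perturbing $z$ while keeping $w=\rho(z)-g$ fixed.
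\end{proof}

\begin{lemma}\label{lem:jensen}
If $V$ is covered by a space $S$ of entire functions that satisfy \eqref{eq:fock}, then $V$ is a theta surface and $\sigma\le\sigma_*(V)$.
\end{lemma}
\begin{proof}
Theorem~\ref{thm:structure} gives a presentation. Let $(G,\rho)$ be its join with a primitive one. Property (c) passes to the join by pullback. Let $\vartheta$ be a theta function for the divisor $W$ of the join. By Lemma~\ref{lem:primitive}(a), its form satisfies $H\circ\dot\rho=H_V$.

Choose a closed ball $\mathbb B\subset\fg$ near which $a\circ\exp$ is holomorphic and nonzero. The map $(\eta,z)\mapsto\dot\rho z-\eta$ is a submersion, so $\vartheta(\dot\rho z-\eta)$ has a reduced divisor. By (c), the quotient
\[
R(\eta,z)=\frac{a(\exp\eta)\cdot s(z)}{\vartheta(\dot\rho z-\eta)}
\]
is holomorphic near $\mathbb B\times\C^n$. It is not identically zero, so we can choose $z_0$ with $R(\cdot,z_0)\not\equiv0$. For a unit vector $w\in\C^n$ and $r>0$, subharmonicity gives
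\[
\log|R(\eta,z_0)|\le\frac1{2\pi}\int_0^{2\pi}\log\big|R\big(\eta,z_0+r\exp(it)w\big)\big|\,dt.
\]
Average over $\eta\in\mathbb B$. The left side becomes a finite constant. On the right, bound the numerator by \eqref{eq:fock} and the denominator by \eqref{eq:lower}. The result is
\[
-C\le\frac{r^2}{2\sigma^2}-\frac\pi2H_V(w)\,r^2+C(1+r).
\]
Letting $r\to\infty$ gives $\pi H_V(w)\le1/\sigma^2$ for every unit vector $w$.
\end{proof}

We can now answer Problem~\ref{prob} at every noise level other than $\sigma_*(V)$ itself.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:patch} and~\ref{as:data}, some summary locates $V$ if $0<\sigma<\sigma_*(V)$, and no summary locates $V$ if $\sigma>\sigma_*(V)$. Moreover, $\sigma_*(V)>0$ exactly for theta surfaces, and $\sigma_*(V)=\infty$ exactly for exponential-polynomial ones.
\end{theorem}
\begin{proof}
The first claim is Theorem~\ref{thm:direct}. If $\Phi$ locates $V$, then $S_\Phi$ satisfies \eqref{eq:fock} by Lemma~\ref{lem:gauss}(a) and covers $V$ by Lemma~\ref{lem:cover}. Lemma~\ref{lem:jensen} gives $\sigma\le\sigma_*(V)$. The last sentence follows from the definition of $\sigma_*$ and Lemma~\ref{lem:primitive}(b).
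\end{proof}

So far the features could be tuned to $\sigma$. In \cite{rainfit} the noise level is unknown, so the averages have to serve for a range of levels.

\begin{corollary}\label{cor:unknown}
The following are equivalent.
\begin{itemize}
\item[(a)] One summary, with finite variance at every Gaussian noise level, locates $V$ for each $\sigma$ in some open interval.
\item[(b)] The patch $V$ is exponential-polynomial.
\item[(c)] There is a vector $b$ of real exponential polynomials with translation-invariant span such that $\EX[b(Y)b(Y)^\top]$ determines both $\sigma>0$ and the small position $e$.
\end{itemize}
\end{corollary}
\begin{proof}
Assume (a). Choose a basis of the span of $1,\Phi_1,\dots,\Phi_K$ modulo null functions. By Lemma~\ref{lem:gauss}(a), its Gaussian smoothings form a basis of $S_\Phi$ at every level, and they are analytic in $\sigma\in(0,\infty)$. Identity \eqref{eq:det} holds for an interval of levels, and hence for all levels. Lemma~\ref{lem:jensen} gives $\sigma_*(V)=\infty$, which is (b).

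Assume (b). The translates of a nonzero real exponential polynomial vanishing on $V$ span a space $S$ that covers $V$. Let $b$ span a translation-invariant space of exponential polynomials containing $1$, $S$, and the components of the vector $u$ of Lemma~\ref{lem:stable}. On the span of the products $b_ib_j$, Gaussian smoothing is the invertible operator $\exp(\sigma^2\Delta/2)$.

Suppose that laws $\mu$ on $V+e$ and $\mu'$ on $V+e'$, with levels $\sigma\ge\sigma'$, give the same matrix. Then $\int F\,d\mu'=\int\exp((\sigma^2-\sigma'^2)\Delta/2)F\,d\mu$ for all $F$ in that span. Take $F=f^2$, where $f\in S$ is nonzero and vanishes on $V+e'$. The left side is zero, while the right side is positive unless $\sigma=\sigma'$. (For polynomials this identification of the level is known; see the account of Shklyar's results in \cite{usevich}.) So $\sigma=\sigma'$, and \eqref{eq:stable} gives $e=e'$. This proves (c). Finally, (c) implies (a) with $\Phi=bb^\top$.
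\end{proof}

\section{Unknown Orientation or Scale}\label{sec:pose}
In this section the noise law is arbitrary. We require the expected features to be real-analytic on $\R^n$. This is automatic under Gaussian noise. It also holds for real-analytic features under any bounded noise, such as the uniform noise used in \cite{rainfit} or no noise at all.

\begin{lemma}\label{lem:canonical}
If $S$ and $S'$ both cover $V$, then every element of $\cK(S')$ is algebraic over $\cK(S)$.
\end{lemma}
\begin{proof}
Let $G^*$ be the join of the two presentations from Theorem~\ref{thm:structure}, with projections $P$ onto $G$ and $P'$ onto $G'$. By Lemma~\ref{lem:ax}, $W^*$ is an irreducible component of $P^{-1}(W)$. It is therefore stable under the identity component $N$ of $\ker P$. Since $P'(W^*)$ is dense in $W'$, the group $P'(N)$ stabilizes $W'$. By Theorem~\ref{thm:structure}(b), $P'(N)=0$. Thus $P'$ factors through $G^*/N$, which is a finite cover of $G$.
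\end{proof}

\begin{theorem}\label{thm:pose}
Let $\mathcal T$ be a neighborhood of the identity in either the rotation group or the group of dilations $x\mapsto tx$. Let $\Phi$ be a summary with real-analytic expected features.
\begin{itemize}
\item[(a)] If $\Phi$ locates $V$, then $V$ is a theta surface.
\item[(b)] If $\Phi$ locates $TV$ for every $T\in\mathcal T$, then $V$ is algebraic.
\end{itemize}
Conversely, suppose that a nonzero polynomial of degree $\gamma$ vanishes on $V$ and that the noise has known finite moments up to order $4\gamma$. Then the monomials of degree at most $2\gamma$ locate every $TV$.
\end{theorem}
\begin{proof}
Part (a) follows from Lemma~\ref{lem:cover} and Theorem~\ref{thm:structure}.

For (b), put $S=S_\Phi$. It covers each $TV$, so $S\circ T$ covers $V$. By Lemma~\ref{lem:canonical} and Theorem~\ref{thm:structure}(a), $\cK(S)$ is algebraic over $\langle S\circ T\rangle=\langle S\rangle\circ T$. Therefore
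\begin{equation}\label{eq:rot}
f\circ T^{-1}\text{ is algebraic over }\langle S\rangle\quad\text{for all }f\in\cK(S),\ T\in\mathcal T.
\end{equation}

Let $(G,\rho)$ be the presentation attached to $S$, and suppose that $G$ is not a vector group. By (F1), it has a quotient $J$ that is either $\C^*$ or a simple abelian variety. Let $\varphi:\C^n\to J$ be the induced nonzero homomorphism. The holomorphic homomorphisms $\C^n\to J$ form a vector space over the countable division ring $\operatorname{End}(J)\otimes\mathbb Q$. The map $T\mapsto\varphi\circ T^{-1}$ is continuous, and it is not constant on any neighborhood of the identity. Its image is thus uncountable, and so it contains an uncountable linearly independent family.

Any $k$ members $\varphi_1,\dots,\varphi_k$ of this family have Zariski-dense joint image in $J^k$. Otherwise the closure of the image would lie in the kernel of a nonzero homomorphism $J^k\to J$, which would be a linear relation among them. (For abelian $J$ this uses Poincar\'e reducibility \cite[Ch.~5]{bl}.) Hence, for a nonconstant $F\in\C(J)$, the functions $F\circ\varphi_j$ are algebraically independent over $\C$.

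By \eqref{eq:rot}, we have found uncountably many algebraically independent functions that are algebraic over the countably generated field $\langle S\rangle$. This is impossible. So $G\cong\C^a$ and $\rho$ is linear. An equation of $W$ then pulls back to a nonzero polynomial that vanishes on $V$.

For the converse, the moments of $Y$ up to order $2\gamma$ determine those of the noiseless point. Let $g$ be a nonzero real polynomial of least degree that vanishes on $TV$. If positions $e$ and $e'$ give the same moments, then integrating $g(x-e)^2$ shows that $\tau_{e'-e}g$ vanishes on $TV$. The polynomial $\tau_{e'-e}g-g$ has lower degree, so it is zero. A periodic polynomial is constant along its period, so Assumption~\ref{as:patch} forces $e=e'$.
\end{proof}

\begin{remark}
Part (b) allows the orientation to be revealed after the averages are computed. It therefore applies to every summary that identifies position and orientation jointly, including a mean-pooling encoder of any fixed width that meets the stated conditions.
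\end{remark}

\section{Worked Examples}\label{sec:examples}

\subsection{The Sinusoid}
An arc of $x_2=\sin x_1$ is exponential-polynomial but not algebraic. Finitely many averages locate it at every Gaussian noise level, known or unknown. By Theorem~\ref{thm:pose}, no summary does so once its orientation or its scale is allowed to vary.

\subsection{The Elliptic Wave}
Return to Example~\ref{ex:sn}, and let $\omega$ and $\omega'$ be the complete elliptic integrals of the first kind for the moduli $k$ and $\sqrt{1-k^2}$. Take $G=\cA\times\C$ with $\cA=\C/(4\omega\Z+2i\omega'\Z)$. The divisor $W$ is the graph of $\sn$ over $\cA$ minus two poles, so the presentation is primitive. In Lemma~\ref{lem:theta}(a) we may take $F=z_2-\sn z_1$. Then $D$ is the polar divisor of $\sn$, which has degree $2$ on a torus of area $8\omega\omega'$. Hence
\[
H_V(z)=\frac{|z_1|^2}{4\omega\omega'},\qquad\sigma_*(V)=2\sqrt{\omega\omega'/\pi}.
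\]
For $k=1/\sqrt2$ this is about $2.09$. As $k\to0$, the wave tends to the sinusoid and $\sigma_*\to\infty$.

In this example, keeping all the data does not restore the parametric rate above $\sigma_*$. Let $\sigma>\sigma_*$, and let $\mathbb P$ be the law of $Y$ for $e=0$ and $p=1$. The densities $1+th$, with $h$ bounded and centered, have scores $\EX[h(v)\mid Y]$. If $\Phi\in L^2(\mathbb P)$ is orthogonal to all these scores, then its expected feature $\psi$ equals a constant $c$ on $V$, and hence on the whole complex graph of $\sn$. For generic $z_2$, the function $\psi(\cdot,z_2)-c$ then vanishes on two cosets of the period lattice. By Jensen's formula and \eqref{eq:fock}, it vanishes identically. So $\Phi$ is constant, and the scores are dense among the centered functions in $L^2(\mathbb P)$.

Consequently, for any unit vector $w\in\R^2$ and any $\delta>0$, some path $(e,p)=(tw,1+th)$ has Fisher information below $\delta$. Its likelihood ratio and the first two $t$-derivatives are bounded by $C\exp(C|y|)$, so its $\chi^2$ divergence from $\mathbb P$ is at most $\delta t^2$ for small $t$. The two-point method \cite[Ch.~2]{tsybakov} with $t=(\delta L)^{-1/2}$ bounds the minimax squared error below by an absolute constant times $1/(\delta L)$ for large $L$. Since $\delta$ is arbitrary, no estimator has uniform squared error $O(1/L)$.

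\subsection{The Graph of the Gamma Function}
Let $V$ be the graph of $\Gamma$ over $[1,2]$. It lies in the zero set of $x_2/\Gamma(x_1)-1$, a combination of two entire features. Suppose that it has a presentation. Let $F$ be a local equation of $W$, and let $D_1,D_2$ be the invariant vector fields on $G$ that correspond to the two coordinates. Since $W$ is not invariant under the dense image of $\rho$, the functions $D_1F$ and $D_2F$ do not both vanish on $W$. Along $V$ we have $D_1F+\Gamma'D_2F=0$, so $\Gamma'=-D_1F/D_2F$ comes from $\C(W)$.

Applying the tangent field $D_1-(D_1F/D_2F)D_2$ shows that all higher derivatives of $\Gamma$ also come from $\C(W)$. They are then algebraically dependent, contrary to H\"older's theorem that $\Gamma$ satisfies no algebraic differential equation \cite{holder}. So $\sigma_*(V)=0$, and no summary locates this curve at any positive Gaussian noise level. The approximation of general analytic features proposed in \cite{rainfit} thus cannot always be replaced by an exact finite construction.

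\section{Conclusion}\label{sec:conclusion}
For real-analytic, non-cylindrical patches sampled with an unknown density bounded below and observed in Gaussian noise, we determined when finitely many averages reveal the position. This is possible at some noise level exactly for theta surfaces, at all levels exactly for exponential-polynomial surfaces, and across orientations or scales exactly for algebraic surfaces. The transition occurs at the level \eqref{eq:critical}. We have not decided the case $\sigma=\sigma_*$, nor found the threshold for non-Gaussian noise. The results also leave open how fast the number of averages must grow with the required accuracy when no fixed number is enough.

\end{document}
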